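# A Short Proof of Instance-Optimal Compressed Sensing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cormode and Muthukrishnan stated in 2005 that $O(\epsilon^{-1}k\log^{5/2}n)$ linear measurements suffice to find, quickly and with high probability, a $k$-term representation of a signal whose error is within a factor $1+\epsilon$ of optimal. This cannot be proved as printed: it is false for small $\epsilon$, as later lower bounds of Price and Woodruff imply.

We give a short proof of the entire statement, including its bounds on construction time and description length, for $\epsilon=\Omega(\log^{-3/2}n)$. We show that this threshold is sharp already for $k=1$. The same proof gives all the stated bounds for every $\epsilon$ if the representation may have $\lceil k/\log^{3/2}n\rceil$ extra terms. It consists of one moment inequality, one median and one exchange argument.

## 1 Introduction

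Let $\Psi$ be a *dictionary*: an $n\times n$ matrix whose rows $\psi_i$ form an orthonormal basis of $\mathbb R^n$. A *signal* $\mathbf A\in\mathbb R^n$ has *coefficients* $\theta=\Psi\mathbf A$. A $k$-term representation $\mathbf R$ is a linear combination of at most $k$ of the $\psi_i$. Its error $\|\mathbf R-\mathbf A\|_2^2$ equals the squared distance between the two coefficient vectors. If $K$ indexes $k$ coefficients of largest magnitude, the least possible error is therefore

$$\mathrm{OPT}=\|\mathbf R^k_{\rm opt}-\mathbf A\|_2^2=\sum_{j\notin K}\theta_j^2 .$$

Cormode and Muthukrishnan [5] sought error $(1+\epsilon)\mathrm{OPT}$ for an arbitrary signal, with both the number of measurements and the decoding time polylogarithmic in $n$. This paper corrects their main theorem and gives a short proof of the corrected statement.

## 2 The Recovery Problem

A scheme draws an $m\times n$ matrix $T$ at random and measures the signal with $\Psi'=T\Psi$. The decoder receives $\Psi'\mathbf A=T\theta$ and lists the terms of $\mathbf R$. Probabilities refer to a fixed, arbitrary signal. Arithmetic, comparisons, operations on $O(\log n)$-bit words and access to a measurement have unit cost. Throughout, $n\ge2$, $1\le k\le n$, $0<\epsilon\le1$ and $c\ge1$. Logarithms are binary and implied constants are absolute.

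Theorem 1 of [5] asserts that some scheme has all of the following attributes.

- *Error guarantee.* With probability at least $1-n^{-c}$, the output is a $k$-term representation with error at most $(1+\epsilon)\mathrm{OPT}$.
- *Size of $\Psi'$.* $m=O(c\,\epsilon^{-1}k\log^{5/2}n)$.
- *Reconstruction cost.* Decoding takes time $O(c^2\epsilon^{-1}k\log^{5/2}n)$.
- *Transformation cost.* Computing $\Psi'$ takes time $O(cn^2\log n)$, and $O(c^2\log n)$ bits describe $T$.

The first two attributes are incompatible for small $\epsilon$, because $k$-term output forces a quadratic dependence on $1/\epsilon$ [17]. The gap in [5] is the assertion of its Lemma 3 that the estimates satisfy $|\hat\theta_i^2-\theta_i^2|\le\epsilon\,\mathrm{OPT}/(2k)$. The variance calculation behind it omits the cross term $2\theta_i(\hat\theta_i-\theta_i)$, which grows with $\theta_i$ while $\mathrm{OPT}$ stays fixed. The later paper [6] has $\epsilon^{-2}$ in its bound.

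Our results are as follows.

- All four attributes hold when $\epsilon=\Omega(\log^{-3/2}n)$. They hold for every $\epsilon$ if we allow either $\lceil k/\log^{3/2}n\rceil$ extra terms or $O(c\,\epsilon^{-2}k\log n)$ extra measurements (Section 3).
- For $k=c=1$ and $n^{-1/3}\le\epsilon=o(\log^{-3/2}n)$, no scheme has the first two attributes (Section 4).

**Earlier work.** The shortest earlier route that we know to a theorem of this kind combines a fast heavy hitters algorithm with the thresholding argument of Price and Woodruff [17, Theorem 3.1]. Such algorithms locate large coefficients by dyadic search [13], by error-correcting codes [16], or by codes and graph clustering [14]. Bringmann, Fischer and Nakos [3, Lemma 7] give a recent self-contained treatment in the spirit of [16]. Optimal or nearly optimal measurement counts are also known with constant failure probability and more than $k$ output terms [7, 9, 15]. These results save logarithmic factors that we do not try to save; see Table 1.

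| Ref. | Terms | Size of $\Psi'$ | Decoding time | Coefficients located by |
|---|---|---|---|---|
| [4] with [17] | $2k$ | $\frac k\epsilon\log n$ | $n\log n$ | exhaustive search |
| [13] or [16] with [17] | $2k$ | $\frac k\epsilon\log^2n$ | $\frac k\epsilon\log^2n$ | dyadic search or a code |
| [14] with [17] | $2k$ | $\frac k\epsilon\log n$ | $\frac k\epsilon\,\mathrm{polylog}\,n$ | a code and clustering |
| Here | $k+\lceil k/\log^{3/2}n\rceil$ | $\frac k\epsilon\log^{5/2}n$ | $\frac k\epsilon\log^{5/2}n$ | reading signs |
| Here | $k$ | $\frac k\epsilon\log^{5/2}n+\frac k{\epsilon^2}\log n$ | $\frac k\epsilon\log^{5/2}n$ | reading signs |

Table 1: Schemes with polynomially small failure probability. Constant factors are omitted.

**What is simpler.** We need no code, search tree, anti-concentration bound or estimate of $\mathrm{OPT}$. A single inequality, (2) below, controls all the bit tests at once and also controls the estimate of the value. It replaces the analysis of squared measurements in [5]. Each repetition outputs a sparse vector, and a single coordinatewise median amplifies location and estimation together, so there is no second pass over candidates. The only substantial result we cite is a Chernoff bound for expander walks, which serves only to shorten the description of $T$.

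**What is borrowed.** The ingredients are familiar. Signed hashing with medians is Count-Sketch [4], and the fourth moment bound is that of [1]. Paying for the bit tests with a factor $\sqrt{\log n}$ in the number of buckets is the idea of [5]. Reading bits from signs goes back to [11]. Multiplying indices by a random element and cutting into intervals comes from sparse Fourier algorithms [8], and decoded buckets cast votes in [2]. Estimating with a finer table than the one used for locating is suggested in [15, Section 1.6]. Lemma 4 adapts the exchange argument of [17], interpolating between $k$ and $2k$ terms.

## 3 The Algorithm

We allow $k+d$ output terms, for an integer $0\le d\le k$, and put

$$\lambda=\max(\epsilon,\,d/k)\le1 .$$

Pad $\theta$ with zeros so that $n=2^L\ge2k$. This multiplies $n$ by at most four, and deleting padded indices from the output can only reduce its error. Identify the indices $0,\dots,n-1$, written in binary, with the field $\mathbb F$ of order $2^L$, so that addition is bitwise exclusive or.

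### 3.1 Building the Transform Matrix

The matrix $T$ is a stack of *rounds*. A round uses a uniform nonzero $\alpha\in\mathbb F$ and, independently, four-wise independent uniform signs $\sigma_j$. For definiteness, $\sigma_j$ is given by the last bit of $f(j)$, where $f$ is a uniform polynomial over $\mathbb F$ of degree at most three. The round scrambles $\theta$ into the vector $w$ with

$$w_{\alpha j}=\sigma_j\theta_j .$$

**Definition 1.** *For $0<\rho\le1$, let $b$ be the largest power of two with $b-1\le\rho(n-1)$. The* $\rho$-blocks *are the consecutive intervals of length $b$ that partition $\{0,\dots,n-1\}$.*

Maximality gives $2b>\rho n$, so there are fewer than $2/\rho$ blocks. Two positions share a block exactly when their exclusive or is less than $b$. For $i\ne j$ the field element $\alpha i+\alpha j$ is uniform among the nonzero elements, so

$$\Pr[\alpha i\text{ and }\alpha j\text{ share a }\rho\text{-block}]=\frac{b-1}{n-1}\le\rho. \tag{1}$$

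Let $\chi_0=1$. For $\ell\ge1$, let $\chi_\ell(p)=-1$ if the $\ell$th lowest bit of $p$ is one, and $\chi_\ell(p)=1$ otherwise. A round takes two kinds of measurements, both linear in $\theta$.

- **Location.** The *coarse* blocks have $\rho=\epsilon/(28k\sqrt{L+1})$. Write $2^h$ for their length. For each coarse block $B$ and each $0\le\ell\le h$, measure $y_{B,\ell}=\sum_{p\in B}\chi_\ell(p)w_p$.
- **Estimation.** The *fine* blocks have $\rho=\epsilon\lambda/(28k)$. For each fine block $F$, measure $z_F=\sum_{p\in F}w_p$.

There are $M=(n-1)n^4$ choices of $(\alpha,f)$, which we number by $\mathbb Z_M$. We select the rounds with the following standard sampler.

**Fact** (Expander Chernoff bound [10, 12])**.** *There is an absolute constant $\gamma>0$ with this property. For all $M$ and $r$, one can compute $\omega_1,\dots,\omega_r\in\mathbb Z_M$ from a random seed described by $O(\log M+r)$ bits, using $O(r)$ operations modulo $M$, so that for every $X\subseteq\mathbb Z_M$ with $|X|\le M/4$,*

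$$\Pr[\omega_t\in X\text{ for at least }r/2\text{ values of }t]\le2e^{-\gamma r}.$$

The $\omega_t$ are the first coordinates of a random walk, with uniform start, on the Margulis–Gabber–Galil expander on $\mathbb Z_M^2$. We take an odd $r=O(c\log n)$ with $2ne^{-\gamma r}\le n^{-c}$, and let $T$ consist of the rounds $\omega_1,\dots,\omega_r$. Independent rounds and the ordinary Chernoff bound would give everything below, except that describing $T$ would take $O(c\log^2n)$ bits.

### 3.2 Recovering the Coefficients

**Decoding procedure.** Each round produces a sparse vector $u$, initially zero. For each coarse block $B$:

1. Select the position $p\in B$ whose $\ell$th bit, for $1\le\ell\le h$, is one exactly when $y_{B,0}\,y_{B,\ell}<0$.
2. Set $u_i=\sigma_iz_F$, where $i=\alpha^{-1}p$ and $F$ is the fine block containing $p$.

Let $\hat\theta$ be the coordinatewise median of the $r$ vectors $u$. Let $S$ index $k+d$ entries of $\hat\theta$ of largest magnitude, and output $\mathbf R=\sum_{i\in S}\hat\theta_i\psi_i$.

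**Lemma 1** (Noise in a block)**.** *Fix an index $i$, a number $0<\tau\le1$, and at most $q$ of the functions $\chi_\ell$. Let $\rho=\tau/(28k\sqrt q)$, let $B$ be the $\rho$-block containing $\alpha i$, and put*

$$Z_\ell=\sum_{p\in B,\;p\ne\alpha i}\chi_\ell(p)w_p .$$

*Then $\max_\ell Z_\ell^2\le\tau\,\mathrm{OPT}/k$ with probability at least $7/8$.*

*Proof.* Let $N=\{j\notin K\cup\{i\}:\alpha j\in B\}$, and put

$$Y_\ell=\sum_{j\in N}\chi_\ell(\alpha j)\sigma_j\theta_j,\qquad V=\sum_{j\in N}\theta_j^2 .$$

For fixed $\alpha$, only the terms of $Y_\ell^4$ whose signs pair up have nonzero expectation, so $\mathsf E_\sigma Y_\ell^4\le3V^2$. By Jensen's inequality and (1),

$$\mathsf E\max_\ell Y_\ell^2\;\le\;\mathsf E_\alpha\Big(\sum_\ell\mathsf E_\sigma Y_\ell^4\Big)^{1/2}\le\;\sqrt{3q}\;\mathsf E_\alpha V\;\le\;\sqrt{3q}\,\rho\,\mathrm{OPT}\;\le\;\frac{\tau\,\mathrm{OPT}}{16k}. \tag{2}$$

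By Markov's inequality, $\max_\ell Y_\ell^2>\tau\,\mathrm{OPT}/k$ has probability at most $1/16$. Finally, $Z_\ell=Y_\ell$ for all $\ell$ unless $\alpha j\in B$ for some $j\in K\setminus\{i\}$. By (1), that has probability at most $k\rho\le1/16$. □

For the analysis only, define

$$\delta=\sqrt{\epsilon\,\mathrm{OPT}/k},\qquad\eta=\sqrt\lambda\,\delta\le\delta .$$

Let $J_i$ be the smallest interval that contains $[\theta_i-\eta,\theta_i+\eta]$ and, if $|\theta_i|\le\delta$, also contains $0$.

**Lemma 2** (One round)**.** *For each $i$, a uniformly chosen round has $u_i\in J_i$ with probability at least $3/4$.*

*Proof.* Let $B$ and $F$ be the coarse and fine blocks containing $\alpha i$. Apply Lemma 1 with $(\tau,q)=(\epsilon,L+1)$ and with $(\tau,q)=(\epsilon\lambda,1)$. With probability at least $3/4$,

$$|y_{B,\ell}-\chi_\ell(\alpha i)\sigma_i\theta_i|\le\delta\quad(0\le\ell\le h)\qquad\text{and}\qquad|\sigma_iz_F-\theta_i|\le\eta .$$

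The entry $u_i$ is either $\sigma_iz_F$ or $0$. If $|\theta_i|\le\delta$, both lie in $J_i$. If $|\theta_i|>\delta$, each $y_{B,\ell}$ has the sign of $\chi_\ell(\alpha i)\sigma_i\theta_i$, so $y_{B,0}\,y_{B,\ell}$ has the sign of $\chi_\ell(\alpha i)$. The decoder then selects $p=\alpha i$ and sets $u_i=\sigma_iz_F\in J_i$. □

**Lemma 3** (All coefficients)**.** *With probability at least $1-n^{-c}$, $\hat\theta_i\in J_i$ for every $i$.*

*Proof.* If the median lies outside the interval $J_i$, then $u_i\notin J_i$ in at least half of the rounds. By Lemma 2 and the Fact, this has probability at most $2e^{-\gamma r}$. Sum over $i$. □

**Lemma 4** (Keeping the largest estimates)**.** *If $\hat\theta_i\in J_i$ for every $i$, then $\|\mathbf R-\mathbf A\|_2^2\le(1+11\epsilon)\mathrm{OPT}$.*

*Proof.* Membership in $J_i$ gives

$$|\hat\theta_i-\theta_i|\le\delta,\qquad|\hat\theta_i|\le|\theta_i|+\eta,\qquad|\theta_i|\le\max(\delta,\,|\hat\theta_i|+\eta).$$

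Let $t=|K\setminus S|$, so that $|S\setminus K|=t+d$. Let $a$ be the least $|\theta_j|$ over $j\in S\setminus K$, or zero if that set is empty. Then $ta^2\le\mathrm{OPT}$.

An index $i\in K\setminus S$ has $|\hat\theta_i|\le|\hat\theta_j|$ for all $j\in S$, so $|\theta_i|\le\max(\delta,a+2\eta)$. Since $4a\eta\le\lambda a^2+4\delta^2$, it follows that $\theta_i^2\le(1+\lambda)a^2+8\delta^2$. Hence

$$\begin{aligned}
\|\mathbf R-\mathbf A\|_2^2-\mathrm{OPT}
&=\sum_{i\in S}(\hat\theta_i-\theta_i)^2+\sum_{i\in K\setminus S}\theta_i^2-\sum_{j\in S\setminus K}\theta_j^2\\
&\le2k\delta^2+t\big((1+\lambda)a^2+8\delta^2\big)-(t+d)a^2\\
&\le10k\delta^2+(\lambda t-d)a^2 .
\end{aligned}$$

The first term is $10\epsilon\,\mathrm{OPT}$. As $t\le k$, we have $\lambda t\le\epsilon t+d$, so the second is at most $\epsilon ta^2\le\epsilon\,\mathrm{OPT}$. □

**Theorem 1.** *Let $0\le d\le k$ and $\lambda=\max(\epsilon,d/k)$. There is a scheme with*

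$$m=O\Big(\frac{ck}{\epsilon}\Big(\log^{5/2}n+\frac{\log n}{\lambda}\Big)\Big)$$

*measurements that, for each signal, returns with probability at least $1-n^{-c}$ a $(k+d)$-term representation satisfying $\|\mathbf R-\mathbf A\|_2^2\le(1+\epsilon)\|\mathbf R^k_{\rm opt}-\mathbf A\|_2^2$. Decoding takes time $O(c\,\epsilon^{-1}k\log^{5/2}n)$. The matrix $\Psi'=T\Psi$ can be computed in time $O(cn^2\log n)$, and $O(c\log n)$ bits describe $T$.*

*Proof.* Run the construction with $\epsilon/11$ in place of $\epsilon$, which changes $\lambda$ by at most a constant factor. Lemmas 3 and 4 give the error guarantee. It remains to count the costs.

*Measurements.* Each of the $r=O(cL)$ rounds has $s=O(k\sqrt L/\epsilon)$ coarse blocks, with at most $L+1$ measurements each, and $O(k/(\epsilon\lambda))$ fine blocks.

*Decoding.* Multiplication and inversion in $\mathbb F$ take $O(L)$ word operations, by shift-and-add and Euclid's algorithm. So a coarse block is decoded in time $O(L)$. Group the at most $rs$ resulting entries by index with a binary radix sort, at cost $O(L)$ each. An index occurring fewer than $r/2$ times has median zero. For any other index, linear-time selection finds the median in time proportional to its number of occurrences. One more selection finds the nonzero terms of $\mathbf R$. The total is $O(rsL)$.

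*Construction.* Tabulate $\alpha j$ and $\sigma_j$, in time $O(nL)$ per round. A round can then be applied to a vector in time $O(n)$. This is clear for the scrambling and the fine sums. In a coarse block, $y_{B,h}$ is the sum of the lower half minus the sum of the upper half. Adding the two halves entrywise and recursing gives the other $y_{B,\ell}$, in time $O(2^h+2^{h-1}+\cdots)=O(2^h)$. Applying $r$ rounds to the $n$ columns of $\Psi$ takes time $O(rn^2)$.

*Description.* The seed has $O(\log M+r)=O(c\log n)$ bits. Another $O(L)$ bits give the two block lengths and an irreducible polynomial defining $\mathbb F$, which exhaustive search with trial division finds within the construction time. □

**Corollary 1.** *Theorem 1 of [5] holds as stated whenever $\epsilon=\Omega(\log^{-3/2}n)$. It holds for every $0<\epsilon\le1$ after either one of the following changes:*

1. *the representation may have $k+\lceil k/\log^{3/2}n\rceil$ terms;*
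2. *the size of $\Psi'$ is increased by $O(c\,\epsilon^{-2}k\log n)$.*

*Proof.* For the first assertion and for change 2, take $d=0$, so that $\lambda=\epsilon$. For change 1, take $d=\lceil k/\log^{3/2}n\rceil$, so that $1/\lambda\le\log^{3/2}n$. □

## 4 Necessity of the Correction

Section 3 does not depend on this section. The bound below is in substance due to Price and Woodruff [17], who obtain it from communication complexity. We give a direct proof. It combines their instance of two nearly tied coefficients with the Gaussian noise that they use for a different lower bound.

**Theorem 2.** *Let $n$ be sufficiently large, $k=1$, and $n^{-1/3}\le\epsilon\le1/2$. Suppose that a scheme with $m$ measurements returns, for each signal and with probability at least $1-1/n$, a one-term representation with error at most $(1+\epsilon)\mathrm{OPT}$. Then*

$$m\ge\frac{\ln(n/16)}{49\,\epsilon^2}.$$

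*Proof.* Let $e_1,\dots,e_n$ be the standard basis, and put $v_t=e_{2t-1}-e_{2t}$. Independently of each other and of the scheme, draw a uniform $t\in\{1,\dots,\lfloor n/2\rfloor\}$, a uniform sign $\xi$, and a Gaussian vector $g\sim N(0,I/n)$. Set

$$\theta=e_{2t-1}+e_{2t}+2\epsilon\xi v_t+g .$$

We first show that the scheme lets an observer who knows $t$ guess $\xi$. By the Gaussian and chi-squared tail bounds, $\|g\|_\infty\le\epsilon$ and $\|g\|_2^2\le2$ except with probability at most $2ne^{-n\epsilon^2/2}+(2/e)^{n/2}\le1/n$.

When these bounds hold, the member of the pair favored by $\xi$ is at least $1+\epsilon$. Every other coefficient has magnitude at most $1-\epsilon$, and $\mathrm{OPT}\le3$. A one-term representation that omits the favored index has error at least

$$\mathrm{OPT}+(1+\epsilon)^2-(1-\epsilon)^2=\mathrm{OPT}+4\epsilon>(1+\epsilon)\mathrm{OPT}.$$

So the output reveals $\xi$, except with probability at most $2/n$.

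Next, fix the randomness of the scheme, and let $P$ be the orthogonal projection onto the row space of $T$. The vectors $v_t/\sqrt2$ are orthonormal, so $\sum_t\|Pv_t\|_2^2\le2m$. There are at least $n/3$ values of $t$, so at least half of them have $\|Pv_t\|_2^2\le12m/n$.

Given $t$, the measurements are a function of $2\epsilon\xi Pv_t+Pg$. Guessing $\xi$ thus means distinguishing two spherical Gaussians on the row space, with means $\pm2\epsilon Pv_t$ and variance $1/n$ in each direction. The likelihood ratio test is optimal, and it errs with probability $Q(2\epsilon\sqrt n\,\|Pv_t\|_2)$. Here $Q$ is the standard normal tail, which satisfies

$$Q(x)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-(x+u)^2/2}\,du\;\ge\;\frac{e^{-x^2}}{\sqrt{2\pi}}\int_0^\infty e^{-u^2}\,du\;\ge\;\frac{e^{-x^2}}4 .$$

Therefore $2/n\ge\frac12Q(7\epsilon\sqrt m)\ge\frac18e^{-49\epsilon^2m}$, which rearranges to the claim. □

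For $k=c=1$, the ratio of this lower bound to the size asserted in [5] has order $1/(\epsilon\log^{3/2}n)$, which is unbounded when $\epsilon=o(\log^{-3/2}n)$. For example, $\epsilon=\log^{-2}n$ requires $\Omega(\log^5n)$ measurements, whereas [5] asserts $O(\log^{9/2}n)$.

## 5 Concluding Remarks

The proof accounts for the exponent $5/2$ directly. One factor of $\log n$ counts the rounds, another counts the bits of an index, and the remaining $\sqrt{\log n}$ is the cost of the maximum in (2).

The threshold $\log^{-3/2}n$ is sharp for a statement that covers every $k$, as the original does. We have not determined the threshold separately for each growing $k$. For fixed $c$, the $\Omega(k/\epsilon^2)$ bound of [17] excludes $\epsilon=o(\log^{-5/2}n)$ when $n$ is large compared with $k/\epsilon^2$. For large $k$ and exactly $k$ output terms, our argument does not decide the range between these two thresholds.
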